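# Robust Output Regulation: Exponential Worst-Case Error of Linear Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how precisely a linear time-invariant (LTI) controller can regulate a plant with element-wise uncertainty and a nonlinearity of oscillation at most $k_b$. For every $m$ we construct a box of stable plants with $8m+6$ states that can be regulated by integral control at every radius $r$. For $r\ge32$, every robustly stabilizing LTI controller has worst-case asymptotic error at least $c(r/7)^{m+1}k_b$. This holds for any controller order, in continuous time and under periodic sampling, and integral control attains the exponent. For a class of cascades containing the example, we show that if LTI regulation is possible at every radius, then the exponent is at most the rank of the uncertainty. In the example this rank is $m+2$. On the same box, a sampled integral controller with a cyclically switched gain has error polynomial in $m$ and $r$.

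## 1. Introduction

Sarafraz, Proskurnikov, Tavazoei and Mohajerin Esfahani [1] consider plants with box uncertainty and a bounded nonlinearity. They synthesize a proportional-integral (PI) controller, certify an error proportional to the size $k_b$ of the nonlinearity, and emulate the controller in sampled time. They identify three sources of conservatism [1, Remark 3.5]: a common Lyapunov function, a matrix cube relaxation, and a nonconvex program. The PI structure is a fourth. Our objective is to see what remains when all four are removed:

> *Suppose that every plant in a box is stable and well conditioned, and that the box admits an integral regulator however much it is enlarged. How small can the best LTI controller make the regulation error?*

**Related literature on robust regulation.** Low-gain integral control of stable plants goes back to Davison [2]; see [3] for uncertain and nonlinear plants. Gündeş [4] gives necessary conditions and sufficient conditions for a common controller with integral action. Testing a feedback loop on the positive real axis, as we do, is classical in simultaneous stabilization [5].

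Robust performance is known to deteriorate for ill-conditioned plants [6]. Exponential amplification of disturbances occurs in vehicle strings under restricted information [7]. Our plants can have condition numbers bounded independently of the dimension, and our controllers are centralized. The recent work [8] constructs plants for which no stabilizing static output gain has a short representation. Our bound concerns the error and allows arbitrary controller dynamics. Its main tool is a cycle inequality of Rump [9].

**Related literature on time-varying control.** Periodic controllers can improve gain margins [10], and some compact families of plants require nonlinear dynamic feedback [11]. These separations concern the existence of a stabilizing controller. We are not aware of an earlier exponential separation in regulation error for a box that admits an LTI regulator at every radius.

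**Our contributions.**

(i) **Exponential error.** For an explicit box with three uncertain stages and radius $r\ge32$, the best error of a robustly stabilizing LTI controller lies between $c(r/7)^{m+1}k_b$ and $(C_0r)^{m+1}k_b$, with absolute constants $c,C_0$. The upper bound uses a controller of the form proposed in [1] (Theorem 3.4).

(ii) **Largest possible exponent.** Every cascade of Assumption 2.1 that admits an LTI regulator at all radii admits error $O(r^\rho)k_b$, where $\rho$ is the rank of the uncertainty (Theorem 3.5). The example has exponent $\rho-1$.

(iii) **Sampled-time implementation.** Adding an absolute triggering threshold to a robustly stabilizing sampled LTI controller cannot remove the exponential coefficient of $k_b$ (Corollary 4.1). Cycling the integral gain reduces it to a polynomial, for every sampling sequence tending to infinity (Theorem 4.2).

Section 2 states the problem, Section 3 treats LTI controllers, and Section 4 treats triggering and cyclic gains.

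**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $e_i$ for the coordinate vectors. For a stable transfer matrix with feedthrough $D$ and impulse response $g$, the norm $\|\cdot\|_1$ is $\|D\|+\int_0^\infty\|g(t)\|\,dt$. It is submultiplicative. A cycle of a matrix $M$ is a sequence $i_1\to\dots\to i_l\to i_1$ on $l\ge1$ distinct indices, where the arc $i\to j$ carries the entry $M_{ij}$.

## 2. Problem Statement

As in [1], consider

$$\dot x=A^\star x+B^\star u+k^\star(x),\qquad y=Cx,\tag{1}$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^p$. Given a target $y^{\rm d}$, the requirement is

$$\sup_{t\ge0}\|x(t)\|<\infty,\qquad \limsup_{t\to\infty}\|y(t)-y^{\rm d}\|\le\varepsilon.\tag{2}$$

**Assumption 2.1 (Uncertain cascade).**

(i) *(Structure)* The linear part of (1) is
$$\dot x_0=-x_0,\qquad \dot x_1=-x_1+H_1u,\qquad \dot x_j=-x_j+H_jx_{j-1}\quad(2\le j\le d),$$
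$$\dot x_{d+1}=-x_{d+1}+x_d,\qquad y=2x_{d+1}-x_d,$$
where $x_0\in\mathbb R^2$ and the $H_j$ have compatible sizes.

(ii) *(Box uncertainty)* Each entry of each $H_j$ is either known or equals a known number plus a parameter $\delta_i$ with $|\delta_i|\le\kappa_ir$. The weights $\kappa_i>0$ are known. Each parameter is constant in time and occurs in one entry.

(iii) *(Bounded nonlinearity)* The function $k^\star$ is Lipschitz and satisfies $\|k^\star(x)-k^\star(x')\|\le k_b$ for all $x,x'$, where $k_b>0$.

The transfer matrix is $\varphi(s)H(\delta)$, where

$$\varphi(s)=\frac{1-s}{(1+s)^{d+1}},\qquad H(\delta)=H_d\cdots H_1.$$

We write $\bar H=H(0)$. The zero at $s=1$ limits the bandwidth. The block $x_0$ serves only to express a periodic disturbance as a function of the state. When $H(\delta)$ is invertible, the equilibrium required in [1, Assumption 2.1] exists by Brouwer's theorem.

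An *LTI controller* is a system

$$\dot w=A_cw+B_cy+\xi,\qquad u=C_cw+D_cy+\eta$$

of any finite order, or its discrete-time counterpart with any period $h>0$ and a zero-order hold. It *achieves precision* $\varepsilon$ if, for every $\delta$ in the box, the linear closed loop is exponentially stable and (2) holds for all admissible $k^\star$ and all initial states. The controller may depend on $r$, $k_b$ and $y^{\rm d}$.

**Problem 2.2.** Determine the growth, in the radius and the dimension, of the infimum $\varepsilon_{\rm LTI}(r)$ of the precisions achieved by LTI controllers.

## 3. Time-Invariant Control

### 3.1 Reduction to a path of static gains

We first extract from any LTI controller a path of real matrices that bounds its precision from below.

**Lemma 3.1 (Static reduction).** *Under Assumption 2.1, suppose that an LTI controller achieves a finite precision $\varepsilon$. Then $\bar H$ is invertible, and there is a continuous path of real matrices from $0$ to $\bar H^{-1}$ with the following property. For every $Y$ on the path and every $\delta$ in the box, the matrix*

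$$S(Y,\delta)=(I-\bar HY)\big(I+(H(\delta)-\bar H)Y\big)^{-1}\tag{3}$$

*exists, and $c_dk_b|S_{ij}(Y,\delta)|\le\varepsilon$ for all $i,j$. The constant $c_d>0$ depends only on $d$.*

*Proof.* We start in continuous time. Let $K$ be the controller's transfer matrix from $-y$ to $u$, and put

$$Y(s)=\varphi K(I+\varphi\bar HK)^{-1}.$$

Nominal stability makes $K(I+\varphi\bar HK)^{-1}$ stable. Hence $Y$ is real and continuous on $[0,1]$, and $Y(1)=0$. The identity

$$I+\varphi HK=\big(I+(H-\bar H)Y\big)(I+\varphi\bar HK)$$

shows that $\det(I+(H-\bar H)Y)$ is the ratio of the perturbed and nominal closed-loop characteristic polynomials. It therefore has no zero on $[0,1]$. The same identity shows that (3) is the sensitivity $(I+\varphi HK)^{-1}$.

Every constant $k^\star$ is admissible. A constant $v$ acting on $x_{d+1}$ shifts the limiting nominal output by $2(I-\bar HY(0))v$. Since $\varepsilon$ is finite, $\bar HY(0)=I$.

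Fix $\delta,i,j$. Let $g$ be the closed-loop impulse response from a disturbance on coordinate $j$ of $x_{d+1}$ to $y_i$. Its transform is $2S_{ij}/(s+1)$, so $|S_{ij}|\le\|g\|_1$ on $[0,1]$. There is a smooth periodic signal $\nu$ with $|\nu|\le k_b/4$ whose steady-state response reaches $k_b\|g\|_1/8$. To obtain it, take a long period $T$ and approximate $(k_b/4)\operatorname{sgn}g(-t)$ on $[-T,0]$.

To realize $\nu$ through $k^\star$, consider the circle

$$x_0(t)=\alpha\big(\cos(2\pi t/T),\ \sin(2\pi t/T)\big).$$

At $x_0(t)$, give $k^\star$ the value $\dot x_0(t)+x_0(t)$ in block $0$, the value $\pm\nu(t)e_j$ in block $d+1$, and zero elsewhere. For small $\alpha>0$ its norm is at most $k_b/2$. A radial cutoff extends it to a smooth, compactly supported function of $x_0$ with the same bound, which is admissible. A solution starting on the circle follows it. For one choice of sign, the asymptotic error is at least $k_b\|g\|_1/8$.

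In sampled time, replace $\varphi$ by its zero-order-hold discretization $\varphi_h(\zeta)$. Replace $[0,1]$ by $[1,\zeta_0]$, where $\zeta_0\in(1,\infty]$ is a zero of $\varphi_h$. The sampled response $g_1,g_2,\dots$ to a unit disturbance pulse on $[0,h)$ has transform $2(1-e^{-h})S_{ij}/(\zeta-e^{-h})$. Thus

$$\sum_l|g_l|\ge\frac{2(1-e^{-h})}{1-e^{-h}/\zeta}\,|S_{ij}|.\tag{4}$$

We have $\varphi_h(1)=1$, and $\varphi_h(e^{2h})\to\varphi(2)<0$ as $h\to0$. For $h$ below some $h_0(d)>0$, we can therefore take $\zeta_0<e^{2h}$, and the factor in (4) is at least $2/3$. For $h\ge h_0$, take $\zeta_0=\infty$; the factor is then at least $2(1-e^{-h_0})$. The preceding argument applies with $\nu$ approximating a piecewise constant periodic signal that matches the signs of the $g_l$. ∎

Next we isolate the parameters. In the product $H_d\cdots H_1u$, let $v_i$ be the coordinate multiplied by $\delta_i$, and let $q_i=\delta_iv_i$. There are constant matrices $M_0,U,V$ such that

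$$v=M_0q+Vu,\qquad q=\Delta v,\qquad H(\delta)u=\bar Hu+Uq,$$

where $\Delta=\operatorname{diag}(\delta)$. Ordering the parameters by stage makes $M_0$ strictly triangular. Sylvester's determinant identity then gives

$$\det\big(I+(H(\delta)-\bar H)Y\big)=\det\big(I-M(Y)\Delta\big),\qquad M(Y)=M_0-VYU.\tag{5}$$

The following lemma and its argument are due to Rump [9], who obtains the constant $3+2\sqrt2$. We include the proof with the constant $6$.

**Lemma 3.2 (Rump's cycle inequality).** *Let $M$ be real, and suppose that $\det(I-M\Delta)\ne0$ for all real diagonal $\Delta$ with $|\delta_i|\le r_i$. Then every cycle of length $l$ satisfies*

$$\prod_{i\to j}r_j|M_{ij}|\le6^l.$$

*Proof.* Rescale the columns so that all $r_i=1$. Let $g$ be the largest geometric mean of the moduli along a cycle, and suppose $g>6$. Restrict $M$ to the indices of a maximizing cycle, numbered $1\to\dots\to l\to1$. After a diagonal similarity, all entries on this cycle have modulus $g$. Any other entry closes a cycle with some of these arcs, so its modulus is at most $g$.

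Choose $x_j=\pm3^{-j}$ successively so that, for $i<l$, the numbers $M_{i,i+1}x_{i+1}$ and $\sum_{j\le i}M_{ij}x_j$ do not have opposite signs. Then

$$|(Mx)_i|\ge g\Big(3^{-i-1}-\sum_{j\ge i+2}3^{-j}\Big)\ge\frac g6|x_i|\qquad(i<l).$$

Also $|(Mx)_l|\ge g(1/3-1/6)\ge g|x_l|/6$. The numbers $\delta_i=x_i/(Mx)_i$ are therefore admissible and give $x=\Delta Mx$. Setting the remaining parameters to zero contradicts the hypothesis. ∎

### 3.2 Controllers with separated time scales

Our upper bounds combine two classical ideas, sequential loop closing [12] and internal model control [13]. Given $E_j,F_j\in\mathbb R^{p\times p}$ with $\sum_{j=1}^JE_j=I$, consider

$$\dot w_j=\mu^j\big(-w_j+E_ju-F_j(y-y^{\rm d})\big),\qquad u=\sum_{j=1}^Jw_j.\tag{6}$$

For $z=(z_0,\dots,z_J)$ define

$$L(z,\delta)=\begin{bmatrix}I-z_0(A^\star+I)&-z_0B^\star\\ \sum_{j\ge1} z_jF_jC&I-\sum_{j\ge1} z_jE_j\end{bmatrix},\qquad 
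\mathcal N=\begin{bmatrix}C&0\end{bmatrix}\operatorname{adj}(L)\begin{bmatrix}z_0I\\0\end{bmatrix}.$$

The *staircase* consists of the points $(1,\dots,1,t,0,\dots,0)$, with $t\in[0,1]$ in any position. For a polynomial $P(z)$, obtain $P^\flat$ by keeping in each monomial only the power of its highest-index variable. Equivalently,

$$P^\flat(z)=P(0)+\sum_{j=0}^J\big[P(1,\dots,1,z_j,0,\dots,0)-P(1,\dots,1,0,0,\dots,0)\big].$$

Hence $P^\flat$ depends only on the values of $P$ on the staircase. Let $|P|$ be the sum of the norms of the coefficients of $P$, so that $|P^\flat|\le|P|$.

**Lemma 3.3 (Staircase controller).** *Under Assumption 2.1, suppose that*

$$\det\Big(I-\sum_{j\ge1}z_j\big(E_j-F_jH(\delta)\big)\Big)=1\tag{7}$$

*on the staircase for all $\delta$. Then, for every $r$ and all sufficiently small $\mu>0$, controller (6) achieves precision $k_b\big(1+\max_\delta|\mathcal N^\flat(\cdot,\delta)|\big)$, where the maximum is over the box.*

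*Proof.* Put $f_j(s)=\mu^j/(s+\mu^j)$ for $0\le j\le J$, and let $\mathcal D=\det L$. The closed-loop characteristic polynomial is

$$(s+1)^n\prod_{j=1}^J(s+\mu^j)^p\;\mathcal D(f,\delta),$$

and the transfer matrix from a state disturbance to $y$ is $\mathcal N(f,\delta)/\mathcal D(f,\delta)$. Since $A^\star+I$ is nilpotent, a Schur complement and (7) show that $\mathcal D=1$ on the staircase. Thus $\mathcal D^\flat=1$.

We have $\|f_j\|_1=1$ and, for $i<j$,

$$f_if_j-f_j=-\mu^{j-i}f_i(1-f_j).$$

It follows that $\|P(f)-P^\flat(f)\|_1=O(\mu)$ for $P=\mathcal D$ and $P=\mathcal N$, uniformly on the box. For small $\mu$, the function $\mathcal D(f,\delta)$ has no zero in the closed right half-plane, so the loop is stable. A Neumann series gives

$$\|\mathcal N(f,\delta)/\mathcal D(f,\delta)\|_1\le|\mathcal N^\flat(\cdot,\delta)|+O(\mu).$$

For a constant disturbance, the equilibrium equations of (6) give $(\sum F_j)(y-y^{\rm d})=0$. Condition (7) at $z=(1,\dots,1)$ makes $\sum F_j$ invertible, so constant disturbances are rejected. Finally, $k^\star(x(t))$ differs from the constant $k^\star(0)$ by at most $k_b$. ∎

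### 3.3 A box with exponential error

Let $m\ge1$, $p=2m+1$ and $d=3$, so that $n=8m+6$. Write vectors in $\mathbb R^p$ as $(\sigma,\omega,\beta)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$, and set

$$H_1=\begin{bmatrix}I&a&0\\0&1&0\\0&0&I\end{bmatrix},\quad 
H_2=\begin{bmatrix}I&0&0\\c_0e_1^\top&1&0\\I+N&0&I\end{bmatrix},\quad 
H_3=\begin{bmatrix}I&b&0\\0&1&0\\0&0&I\end{bmatrix},\tag{8}$$

where $N=\sum_{i=1}^{m-1}c_ie_ie_{i+1}^\top$. The uncertain parameters satisfy

$$|c_0|,\dots,|c_{m-1}|\le r,\qquad |a_i|,|b_i|\le\kappa_ir,\tag{9}$$

for any fixed weights with $2^{1-i}\le\kappa_i\le1$.

Each plant is easy to regulate on its own. Since $(H_j-I)^2=0$, we have $\det H=1$ and $\|H^{\pm1}\|=O(mr^3)$ for $r\ge1$. With $\kappa_i=1$, all nominal entries and weights lie in $\{0,\pm1,2\}$. With $\kappa_i=2^{1-i}$, we have $\|H^{\pm1}\|=O(r^3)$ independently of $m$.

In the latter case, a known plant can be regulated with error $O(r^2)k_b$, again independently of $m$. Indeed, $\dot u=-\mu H^{-1}(y-y^{\rm d})$, with a small absolute constant $\mu$, gives the stable scalar sensitivity $s/(s+\mu\varphi)$. A disturbance passes through at most two uncertain stages.

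**Theorem 3.4 (Exponential regulation error).** *There are absolute constants $c,C_0>0$ such that the box (8)–(9) satisfies, for all $m\ge1$ and $r\ge32$,*

$$c\,(r/7)^{m+1}k_b\ \le\ \varepsilon_{\rm LTI}(r)\ \le\ (C_0r)^{m+1}k_b.$$

*The upper bound holds for all $r\ge1$ and is achieved by a pure integral controller.*

The idea of the lower bound is as follows. Somewhere on the path of Lemma 3.1, the scalar $\omega$-loop is exactly half closed. At that point, robustness to both $a$ and $b$ forces the controller to infer the intermediate signal $\sigma+a\omega$ from the third output block. In effect, the feedback loop must invert $I+N$.

*Proof. Lower bound.* Consider a controller with precision $\varepsilon$ and the path from Lemma 3.1. Since $\bar H(\sigma,\omega,\beta)=(\sigma,\omega,\beta+\sigma)$, the entry $Y_{m+1,m+1}$ runs from $0$ to $1$. Fix a point $Y$ where it equals $1/2$, and put

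$$\Lambda=\max_\delta|S_{1p}(Y,\delta)|.$$

We use the names of the parameters as indices. For $u=(\sigma,\omega,\beta)$ and $1\le i\le m$,

$$v_{a_i}=\omega,\qquad v_{b_i}=\omega+q_{c_0},\qquad v_{c_{i-1}}=\sigma_i+q_{a_i}.$$

Fix $\theta>0$ with $\theta r\Lambda<1$. Introduce an artificial parameter $|c_m|\le r$ with input $v_{c_m}=\theta y_1$, and add its product $q_{c_m}$ to the last output coordinate. With $q_c=(q_{c_1},\dots,q_{c_m})$, close the static loop by

$$\tilde y=(q_a+q_b,\ q_{c_0},\ q_a+q_c),\qquad u=-Y\tilde y,\qquad y=\bar Hu+\tilde y.$$

These equations define a matrix $\widehat M$ with $v=\widehat Mq$, which extends $M(Y)$ by one row and one column. Eliminating the original parameters gives $y=S(Y,\delta)e_pq_{c_m}$. Hence, with $\widehat\Delta=\operatorname{diag}(\Delta,c_m)$,

$$\det(I-\widehat M\widehat\Delta)=\det\big(I-M(Y)\Delta\big)\big(1-c_m\theta S_{1p}(Y,\delta)\big)\ne0.$$

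Lemma 3.2 therefore applies to $\widehat M$.

Whatever the other entries of $Y$ are, we have

$$\widehat M(a_i,c_0)=-\tfrac12,\qquad \widehat M(b_i,c_0)=\tfrac12,\tag{10}$$

$$\widehat M(c_{i-1},a_i)-\widehat M(c_{i-1},b_i)-\widehat M(c_{i-1},c_i)=1,\tag{11}$$

$$\widehat M(c_m,b_1)=\theta\big(1+\widehat M(c_0,b_1)\big).\tag{12}$$

Equation (10) follows from $Y_{m+1,m+1}=1/2$. For (11), take $q=e_{a_i}-e_{b_i}-e_{c_i}$. Then $\tilde y=0$, so $u=0$ and $v_{c_{i-1}}=1$. Equation (12) follows from $y_1=v_{c_0}+q_{b_1}$.

We claim that, for $1\le i\le m$,

$$|\widehat M(c_{i-1},a_i)|\le\tfrac1{14},\qquad |\widehat M(c_{i-1},b_i)|\le\tfrac1{14},\qquad |\widehat M(c_{i-1},c_i)|\ge\tfrac67.\tag{13}$$

Suppose this holds for all smaller indices. Apply Lemma 3.2 to the cycle $c_0\to\dots\to c_{i-1}\to a_i\to c_0$. Using (9) and (10), we get

$$(6/7)^{i-1}\,|\widehat M(c_{i-1},a_i)|\cdot\tfrac12\cdot2^{1-i}r^{i+1}\le6^{i+1}.$$

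For $r\ge32$ this gives

$$|\widehat M(c_{i-1},a_i)|\le\frac{72}{r^2}\Big(\frac{14}r\Big)^{i-1}\le\frac1{14}.$$

The same argument applies to $b_i$, and (11) completes the induction.

Now apply Lemma 3.2 to $c_0\to\dots\to c_m\to b_1\to c_0$. All $m+2$ parameters on this cycle have radius $r$. By (10), (12) and (13),

$$\tfrac12\,\theta\,(6/7)^{m+1}r^{m+2}\le6^{m+2},$$

that is, $\theta r\le12(7/r)^{m+1}$. This holds whenever $\theta r\Lambda<1$, so

$$\Lambda\ge\frac1{12}\Big(\frac r7\Big)^{m+1}.$$

Lemma 3.1 gives the lower bound.

*Upper bound.* Let $E_1,E_2,E_3$ be the projections onto the three blocks. Put $\Pi(\sigma,\omega,\beta)=(\beta,\omega,-\sigma)$ and $F_j=E_j\Pi$. Writing $\sigma'=\sigma+a\omega$ and $\omega'=\omega+c_0\sigma'_1$, we have

$$\Pi Hu=\big(\beta+(I+N)\sigma',\ \omega',\ -\sigma'-b\omega'\big).$$

The block elimination of $\Pi H$ has the following pivots.

- The first pivot is $I+N$.
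- If $\beta=0$ and the first output block vanishes, then $\sigma'=0$. The second pivot is therefore $1$.
- If the first two output blocks vanish, the third equals $(I+N)^{-1}\beta$. The third pivot is therefore $(I+N)^{-1}$.

Each pivot $P$ is unipotent, so $\det((1-t)I+tP)=1$. This proves (7).

The subspace $w_j\in\operatorname{range}E_j$ is invariant under (6). On it, the controller is

$$\dot u=-\operatorname{diag}(\mu I_m,\ \mu^2,\ \mu^3I_m)\,\Pi\,(y-y^{\rm d}),$$

which is the PI controller of [1] with zero proportional gain.

It remains to bound $\mathcal N^\flat$. On the staircase $\det L=1$, so $\mathcal N$ is the disturbance-to-output map of the linear system with matrix $L$. This map does not depend on $a$. Indeed, if $z_2=0$, the controller equations force $\omega=0$. If $z_1=1$, they do not contain $\sigma$ explicitly, and substituting $\sigma'=\sigma+a\omega$ removes $a$. Every staircase point falls into one of these cases.

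We may therefore compute $\mathcal N^\flat$ with $a=0$. The part of $L$ that depends on $\delta$ then has rank at most $m+1$, so every cofactor has degree at most $m+1$ in $\delta$. In each row of $L$, regarded as a row of polynomials in $(z,\delta)$, the absolute values of the coefficients sum to at most $5$. Each cofactor thus has coefficient sum at most $5^{n+p}$. For $r\ge1$ it follows that

$$|\mathcal N^\flat(\cdot,\delta)|\le3np\,5^{n+p}r^{m+1}.$$

Since $n+p=10m+7$, Lemma 3.3 concludes the proof. ∎

### 3.4 The largest possible exponent

Let $\rho$ be the largest rank of the deviation of $[A^\star\ \ B^\star]$ from its nominal value. For (8), $\rho=m+2$. The next theorem shows that this three-stage example is within one of the largest exponent possible at any depth.

**Theorem 3.5 (Rank bound).** *Fix the nominal matrices and weights of a cascade satisfying Assumption 2.1. If $\varepsilon_{\rm LTI}(r)$ is finite for every $r$, then*

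$$\varepsilon_{\rm LTI}(r)\le C_1r^\rho k_b\qquad(r\ge1).$$

*The constant $C_1$ and the order of the controllers depend on the cascade but not on $r$.*

*Proof.* For a set $Z$ of matrix positions, define the affine set

$$\mathcal A_Z=\{Y: M(Y)_{ij}=0\text{ for all }(i,j)\in Z\}.$$

If $\mathcal A_Z$ is empty, the image of the affine map $Y\mapsto M(Y)|_Z$ has positive distance from zero. There are finitely many sets $Z$. Hence there is $\lambda>0$ such that $\mathcal A_Z$ is nonempty whenever some $Y$ satisfies $|M(Y)_{ij}|<\lambda$ throughout $Z$. Decrease $\lambda$ below the moduli of all nonzero entries of $M(0)$ and $M(\bar H^{-1})$.

Take a radius with $6/(r\min_i\kappa_i)<\lambda/2$ and the corresponding path from Lemma 3.1. Choose points

$$Y^{(1)}=0,\ Y^{(2)},\ \dots,\ Y^{(J)}=\bar H^{-1}$$

on it so that consecutive matrices $M(Y^{(j)})$ differ entrywise by less than $\lambda/2$. Let $Z_j$ be the set of positions where $M(Y^{(j)})$ has modulus less than $\lambda/2$.

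By (5) and Lemma 3.2, every cycle meets $Z_j$. For $Y\in\mathcal A_{Z_j}$, the matrix $M(Y)$ is therefore strictly triangular after a permutation of the indices. By (5),

$$\det\big(I+Y(H(\delta)-\bar H)\big)=1\qquad\text{for all }\delta\text{ and all }Y\in\mathcal A_{Z_j}.\tag{14}$$

On $Z_j\cup Z_{j+1}$, all entries of $M(Y^{(j)})$ have modulus less than $\lambda$. We can thus choose $Y_j\in\mathcal A_{Z_j}\cap\mathcal A_{Z_{j+1}}$ for $1\le j<J$. By the choice of $\lambda$, also $Y_0=0\in\mathcal A_{Z_1}$ and $Y_J=\bar H^{-1}\in\mathcal A_{Z_J}$. Each segment $[Y_{j-1},Y_j]$ lies in $\mathcal A_{Z_j}$.

Set $F_j=Y_j-Y_{j-1}$ and $E_j=F_j\bar H$. Then $\sum E_j=I$, and (14) gives (7). These matrices are now fixed, and Lemma 3.3 applies at every radius. The part of $L$ that depends on $\delta$ has rank at most $\rho$. Hence $\mathcal N$ is a fixed polynomial of degree at most $\rho$ in $\delta$, which gives the bound. ∎

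**Remark 3.6 (Limits on reducing conservatism).** The lower bound in Theorem 3.4 concerns the actual error. It therefore applies to every valid certificate for a robustly stabilizing LTI controller, whatever Lyapunov functions or relaxations it uses. We do not assert that the particular program in [1] is feasible for (8). The theorem shows that the PI structure already has the optimal exponent there.

## 4. Event-Triggered and Aperiodic Control

Consider first a periodically sampled LTI controller whose actuator updates may be skipped. Suppose that the applied input always differs from the computed input by at most $\vartheta$. For the mechanism of [1] with absolute threshold $q_0$ and zero relative threshold, one can take $\vartheta=\|[C_c\ \ D_c]\|\sqrt{q_0}$.

**Corollary 4.1 (Absolute triggering).** *Consider (8)–(9) with $r\ge32$. Suppose that the linear loop without skipped updates is exponentially stable throughout the box. If the triggered loop satisfies (2) for all admissible plants, nonlinearities and initial states, then*

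$$\varepsilon\ge c(r/7)^{m+1}k_b-C_2\vartheta,$$

*where $C_2$ depends only on the controller and the box.*

*Proof.* The proof of the lower bound uses only nonlinearities that depend on $x_0$ alone, including constants. For these, both loops receive the same disturbance signal. By stability and compactness of the box, their outputs differ by at most $C_2\vartheta$. Apply that proof with $\varepsilon+C_2\vartheta$ in place of $\varepsilon$. ∎

The obstruction disappears if the gain may change between updates. Let $t_s\to\infty$ be any increasing sampling sequence, and fix $T,\gamma>0$. Put $\tau_0=t_0$, and let $\tau_{j+1}$ be the first sample at or after $\tau_j+T$. Hold $u_j$ on $[\tau_j,\tau_{j+1})$, and update

$$u_{j+1}=u_j+K_j\big(y(\tau_{j+1})-y^{\rm d}\big).\tag{15}$$

The gain has period $2p^2$. It runs through the consecutive pairs $\gamma e_ie_l^\top,\,-\gamma e_ie_l^\top$ for $1\le i,l\le p$.

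The use of periodic gains follows [10], and the cancellation of first-order terms is familiar from extremum seeking [14]. What we need here is an explicit polynomial bound. It does not require the cascade structure.

**Theorem 4.2 (Polynomial error with a cyclic gain).** *Consider (1) under Assumption 2.1(iii). Put $G=-C(A^\star)^{-1}B^\star$, and suppose that, for some $\Gamma\ge p$,*

$$\|e^{A^\star t}\|\le\Gamma e^{-t/2}\quad(t\ge0),\qquad \|B^\star\|,\ \|C\|,\ \|G\|,\ \|G^{-1}\|\le\Gamma.$$

*With $\gamma=1/(2\Gamma^5)$ and $T=2\ln(300\Gamma^{12})$, controller (15) ensures (2) with $\varepsilon=1200\,\Gamma^{14}k_b$.*

*For the box (8)–(9) with $r\ge1$, one can take $\Gamma=O(mr^3)$.*

*Proof.* Define

$$\bar x_j=-(A^\star)^{-1}\big(B^\star u_j+k^\star(0)\big),\qquad \eta_j=C\bar x_j-y^{\rm d},\qquad \xi_j=x(\tau_{j+1})-\bar x_j.$$

Then

$$\eta_{j+1}=(I+GK_j)\eta_j+GK_jC\xi_j.\tag{16}$$

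The transition matrix $\Phi$ over one period is a product of the $p^2$ matrices $I-\gamma^2(Ge_ie_l^\top)^2$. Moreover,

$$\sum_{i,l}(Ge_ie_l^\top)^2=G\sum_{i,l}G_{li}e_ie_l^\top=GG^\top.$$

Expanding the product and using $e^t-1-t\le t^2$ on $[0,1]$ gives

$$\|\Phi\|\le1-\frac{\gamma^2}{\Gamma^2}+(p^2\gamma^2\Gamma^2)^2\le1-\frac1{8\Gamma^{12}}.$$

A product of consecutive factors within a period has at most two unpaired factors, so its norm is at most $(3/2)^2e^{1/4}<3$. Summing over past times, the gain from a bounded additive input in (16) to $\eta$ is at most $9\cdot4p^2\cdot8\Gamma^{12}\le288\Gamma^{14}$. Since $\|GK_jC\|\le1/(2\Gamma^3)$, the gain from $\xi$ to $\eta$ is at most $144\Gamma^{11}$.

Next, $\|(A^\star)^{-1}\|\le2\Gamma$ and

$$\bar x_j-\bar x_{j+1}=(A^\star)^{-1}B^\star K_j(\eta_j+C\xi_j).$$

For $t\in[\tau_{j+1},\tau_{j+2}]$, variation of constants yields

$$\|x(t)-\bar x_{j+1}\|\le\Gamma e^{-(t-\tau_{j+1})/2}\big(2\|\xi_j\|+\|\eta_j\|\big)+2\Gamma k_b.\tag{17}$$

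In particular,

$$\|\xi_{j+1}\|\le\frac{2\|\xi_j\|+\|\eta_j\|}{300\Gamma^{11}}+2\Gamma k_b.$$

The resulting loop gain is at most $146/300<1/2$. Taking maxima over finite horizons shows that both sequences are bounded. Taking upper limits then gives

$$\limsup_j\|\xi_j\|\le4\Gamma k_b,\qquad \limsup_j\|\eta_j\|\le576\Gamma^{12}k_b.$$

By (17), $x$ is bounded and

$$\limsup_{t\to\infty}\|y-y^{\rm d}\|\le\big(576\Gamma^{12}+\Gamma^2(8\Gamma+576\Gamma^{12})+2\Gamma^2\big)k_b\le1200\Gamma^{14}k_b.$$

For (8), we have $G=H$, together with $\|H_1^{\pm1}\|,\|H_3^{\pm1}\|\le1+r\sqrt m$ and $\|H_2^{\pm1}\|\le2+r$. Each nonzero block of $e^{A^\star t}$ is $e^{-t}t^l/l!$, with $l\le3$, times one of $I,H_2,H_3,H_3H_2$. Thus $\Gamma=O(mr^3)$ suffices. ∎

## 5. Conclusion

Box uncertainty can force an exponential regulation error on every robustly stabilizing LTI controller, even when the plants are stable, uniformly well conditioned, and regulated by integral control at every radius. On the family constructed here, the PI structure of [1] attains the optimal exponent. A higher order, a sharper certificate or faster periodic sampling cannot lower it, whereas cycling the integral gain gives polynomial error. Relative triggering thresholds are not covered by our lower bound, and we leave open whether two uncertain stages suffice.
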